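\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent{\sf Proof.}}{\hfill$\Box$\par\medskip}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\prob}{\mathrm{Prob}\,}
\newcommand{\RR}{\mathbb R}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}

\title{Binary Random Projections via a Moment Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random $0$-$1$ matrix, suitably shifted and scaled, approximately preserves the distances in a finite set of points. Li and Zhang proved this for matrices with independent Bernoulli entries and for matrices with a fixed number of ones in each row. In this paper we give a short, self-contained proof of both theorems, with their constants and over their whole parameter ranges. A symmetry of the random row bounds each even moment by the preceding one, and a geometric series then controls both tails. No fourth moment is computed and no concentration inequality is quoted. The same argument removes the requirement that the distortion be at most a constant divided by the expected number of ones in a row.
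\end{abstract}

\section{Introduction}
\label{sec:intro}

Random projection replaces a set of high-dimensional points by their images under a random linear map, at a small cost in the accuracy of pairwise distances \cite{jl}. Matrices with $0$-$1$ entries are attractive for this purpose, since they can be applied by additions alone and since they model certain neural circuits \cite{fly}. Their entries are not centered, however, so the resulting distance estimates are biased. Li and Zhang \cite{lz} removed the bias by subtracting a constant from every entry, and proved Johnson--Lindenstrauss theorems for two such models.

In this paper we look for a simpler proof of these two theorems. The original proof rests on exact formulas for fourth moments, which take several pages to derive and estimate when the row sums are fixed. We observe that only the \emph{ratios} of consecutive even moments matter. These ratios can be bounded without expanding any power, by resampling one entry of a row or by swapping two entries. The tools needed are convexity, the Cauchy--Schwarz inequality and Markov's inequality.

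Section~\ref{sec:related} reviews earlier work and identifies what we borrow from it. Section~\ref{sec:model} contains the complete proofs and a comparison with \cite{lz}, and Section~\ref{sec:conc} concludes.

\section{Related Work}
\label{sec:related}

\subsection{Random projection}

The theorem of Johnson and Lindenstrauss \cite{jl} embeds $n$ points in dimension $O(\epsilon^{-2}\log n)$ with distortion $1\pm\epsilon$. The matrix may have independent entries in $\{+1,0,-1\}$ \cite{ach} or, more generally, sub-Gaussian entries \cite{mat}. A short proof with explicit constants is given in \cite[Theorem~1]{gp}. It requires the sub-Gaussian parameter to equal the standard deviation, which fails for a centered Bernoulli variable with parameter $p<1/2$. The general theory in \cite{jlpy} allows isotropic sub-Gaussian rows and has the optimal dependence on their sub-Gaussian norm, but its embedding theorem has an unspecified absolute constant.

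\subsection{Sparse binary projection}

The results we reprove are Theorem~4 (Bernoulli entries) and Theorem~6 (fixed sparsity) of \cite{lz}. We know of no other proof of them with the stated constants. In \cite{lz} the upper tail comes from Bennett's inequality and the lower tail from a separate inequality for nonnegative variables. Both need a fourth moment. In the fixed-sparsity model this is expanded into five terms with binomial coefficients, which are then bounded one at a time.

\subsection{Exchangeable pairs}

A pair $(\eta,\eta')$ is \emph{exchangeable} if it has the same law as $(\eta',\eta)$. Such pairs are the basis of a method of Stein \cite{stein}, which Chatterjee \cite{cha} adapted to concentration. Lemma~\ref{lem:pair} below is a step in his proof of \cite[Theorem~1.5(iii)]{cha}, and the resampling and swapping constructions appear in the same paper. Swaps are also used in \cite{wl} to estimate moments of random subset sums, for a different purpose. Lemma~\ref{lem:tail} is a form of Bernstein's classical argument; see \cite[Chapter~2]{blm} and \cite[Section~2]{jlpy}.

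Our contribution is to apply these ideas to the models of \cite{lz}. Chatterjee closes his moment recursion with H\"older's inequality. We keep the recursion itself, so that every moment inherits the factor $p$ present in the second moment. We also carry it over to the fixed-sparsity rows, whose mean is not zero even after the shift.

\section{Distance Preservation by Sparse Binary Projections}
\label{sec:model}

Throughout, $E$ is the $m\times d$ all-ones matrix, $\bx\in\RR^d$ is a unit vector, and logarithms are natural. In each model the rows of the binary matrix are independent copies of a random row $\xi\in\{0,1\}^d$. The shifted matrix therefore maps $\bx$ to a vector whose coordinates $\eta_1,\dots,\eta_m$ are independent copies of one random variable $\eta$, which takes finitely many values. Write
\[
M_k:=\ex(\eta^{2k}),\qquad
P(\epsilon):=\prob\left\{\left|\frac{1}{mM_1}\sum_{i=1}^m\eta_i^2-1\right|\ge\epsilon\right\}.
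\]
Our goal is to bound $P(\epsilon)$. The following inequality serves both models.

\begin{lemma}[cf.\ \cite{cha}]
\label{lem:pair}
If $(\eta,\eta')$ is exchangeable, then for every integer $k\ge0$,
\[
\ex\left[(\eta-\eta')\,\eta^{2k+1}\right]\le\left(k+\tfrac12\right)\ex\left[(\eta-\eta')^2\,\eta^{2k}\right],
\]
with equality for $k=0$.
\end{lemma}

\begin{proof}
The average of the convex function $s\mapsto s^{2k}$ over an interval is at most the average of its two endpoint values. Hence
\[
(\eta-\eta')\left(\eta^{2k+1}-(\eta')^{2k+1}\right)
\le\left(k+\tfrac12\right)(\eta-\eta')^2\left(\eta^{2k}+(\eta')^{2k}\right),
\]
with equality for $k=0$. By exchangeability, the expectations of these two sides are twice the two sides of the claim.
\end{proof}

\subsection{Bernoulli projection matrix}

Let $0<p\le\frac12$, and let $W_B$ have independent entries, equal to $1$ with probability $p$ and to $0$ otherwise. For the shifted matrix $W_B-pE$ we have
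\[
\eta=\sum_{j=1}^d(\xi_j-p)x_j,\qquad M_1=p(1-p),\qquad \eta^2\le(1-p)^2d,
\]
where the last bound is the Cauchy--Schwarz inequality.

Let $\eta^{(j)}$ be the value of $\eta$ after $\xi_j$ is replaced by an independent copy. The pair $(\eta,\eta^{(j)})$ is exchangeable. Given $\xi$, the difference $\eta-\eta^{(j)}$ has mean $(\xi_j-p)x_j$. Its conditional mean square is at most $(1-p)x_j^2$, because the entry changes with probability $p$ or $1-p$. Summing Lemma~\ref{lem:pair} over $j$ gives
\begin{equation}
M_{k+1}=\sum_{j=1}^d\ex\left[(\eta-\eta^{(j)})\,\eta^{2k+1}\right]\le\left(k+\tfrac12\right)(1-p)\,M_k .
\label{eq:recB}
\end{equation}

\subsection{Concentration bounds}

A bound on the ratios $M_{k+1}/M_k$ controls both tails at once, in either model.

\begin{lemma}
\label{lem:tail}
Suppose that $t>0$ satisfies $tM_{k+1}\le\frac{k+1}{2}M_k$ for all $k\ge2$. Then for every $\epsilon>0$,
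\[
P(\epsilon)\le2\exp\bigl(-mt\,(\epsilon M_1-tM_2)\bigr).
\]
\end{lemma}

\begin{proof}
Each term of $\sum_{k\ge2}t^kM_k/k!$ is at most half of the one before it, so the sum is at most $t^2M_2$. Thus, for either sign,
\[
\ex\bigl(e^{\pm t\eta^2}\bigr)\le1\pm tM_1+t^2M_2\le\exp\left(\pm tM_1+t^2M_2\right).
\]
By independence and Markov's inequality, each of the events $\pm\sum_i(\eta_i^2-M_1)\ge\epsilon mM_1$ has probability at most $\exp(mt^2M_2-t\epsilon mM_1)$.
\end{proof}

In the Bernoulli model, let $0<\epsilon\le\frac{8}{dp}$ and take $t=\frac{3\epsilon p}{16(1-p)^2}$. Then $t\eta^2\le\frac{3}{16}\epsilon pd\le\frac32$, so $tM_{k+1}\le\frac32M_k$ and Lemma~\ref{lem:tail} applies. By \eqref{eq:recB} with $k=1$ we have $tM_2\le\frac{9p}{32(1-p)}\,\epsilon M_1<\frac13\epsilon M_1$. Therefore
\begin{equation}
P(\epsilon)<2\exp\left(-\tfrac23mt\epsilon M_1\right)=2\exp\left(-\frac{\epsilon^2mp^2}{8(1-p)}\right).
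\label{eq:tailB}
\end{equation}
The first theorem follows by the usual union bound.

\begin{theorem}[{\cite[Theorem 4]{lz}}]
\label{thm:B}
Let $\bv_1,\dots,\bv_n\in\RR^d$ be distinct, and suppose that
\[
0<p\le\frac12,\qquad 0<\epsilon\le\frac{8}{dp},\qquad m\ge\frac{16(1-p)\log n}{\epsilon^2p^2}.
\]
Then for some $W_B\in\{0,1\}^{m\times d}$ the vectors $\bv_i':=\frac{1}{\sqrt{mp(1-p)}}(W_B-pE)\bv_i$ satisfy
\begin{equation}
(1-\epsilon)\|\bv_i-\bv_j\|^2<\|\bv_i'-\bv_j'\|^2<(1+\epsilon)\|\bv_i-\bv_j\|^2
\quad\mbox{for all } i<j.
\label{eq:JL}
\end{equation}
\end{theorem}

\begin{proof}
Draw $W_B$ at random. The pair $i<j$ violates \eqref{eq:JL} with probability $P(\epsilon)$, computed for $\bx=(\bv_i-\bv_j)/\|\bv_i-\bv_j\|$. By \eqref{eq:tailB} and the condition on $m$, this is less than $2/n^2$. There are fewer than $n^2/2$ pairs, so with positive probability none of them violates \eqref{eq:JL}.
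\end{proof}

\subsection{Fixed-sparsity projection matrices}

Now let $c$ be an integer with $1\le c<d$, and let each row of $W_F$ be uniform among the $0$-$1$ vectors with exactly $c$ ones. Put
\[
p=\frac cd,\qquad q=\frac1d\left(1+\sqrt{\frac{d-c}{c(d-1)}}\right),\qquad \sigma=\sqrt{\frac{c(d-c)}{d(d-1)}}.
\]
Then $cq=p+\sigma/\sqrt d$, and two given entries of a row differ with probability $2\sigma^2$. For the shifted matrix $W_F-cqE$ we have $\eta=\sum_j(\xi_j-cq)x_j$.

\begin{lemma}
\label{lem:F}
In this model $M_1=\sigma^2$, and $M_{k+1}\le(2k+1)M_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Let $a=\sum_jx_j/\sqrt d$, so that $\mu:=\ex(\eta)=-\sigma a$. Let $\eta^{(j\ell)}$ be the value of $\eta$ after $\xi_j$ and $\xi_\ell$ are swapped. The pair $(\eta,\eta^{(j\ell)})$ is exchangeable, and since $\sum_j\xi_j=c$,
\[
\frac1d\sum_{j<\ell}\bigl(\eta-\eta^{(j\ell)}\bigr)
=\frac1d\sum_{j<\ell}(\xi_j-\xi_\ell)(x_j-x_\ell)
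=\sum_j(\xi_j-p)x_j=\eta-\mu .
\]
Summing Lemma~\ref{lem:pair} over $j<\ell$ therefore gives, with equality for $k=0$,
\begin{equation}
2\,\ex\left[(\eta-\mu)\eta^{2k+1}\right]\le(2k+1)\,\ex\left[D\eta^{2k}\right],
\qquad D:=\frac1d\sum_{j<\ell}(\xi_j-\xi_\ell)^2(x_j-x_\ell)^2 .
\label{eq:swap}
\end{equation}
As $\frac1d\sum_{j<\ell}(x_j-x_\ell)^2=1-a^2$, we have $D\le1-a^2$ and $\ex(D)=2\sigma^2(1-a^2)$.

For $k=0$, \eqref{eq:swap} reads $M_1-\mu^2=\sigma^2(1-a^2)$, so $M_1=\sigma^2$. For $k\ge1$, rewrite $(\eta-\mu)^2\ge0$ as $\eta^2\le2(\eta-\mu)\eta+\mu^2$, multiply by $\eta^{2k}$, and take expectations. By \eqref{eq:swap} and $\mu^2\le a^2$,
\[
M_{k+1}\le\left[(2k+1)(1-a^2)+a^2\right]M_k\le(2k+1)M_k .
\]
This is the second claim.
\end{proof}

Let $0<\epsilon\le4$ and take $t=\frac{\epsilon}{16}\le\frac14$. Lemma~\ref{lem:F} gives $tM_{k+1}\le\frac{2k+1}{4}M_k$, so Lemma~\ref{lem:tail} applies. It also gives $tM_2\le\frac{3}{16}\epsilon M_1$. Since $\frac{13}{256}>\frac1{20}$ and $\sigma^2>p(1-p)$, we obtain
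\begin{equation}
P(\epsilon)\le2\exp\left(-\frac{13}{256}\,\epsilon^2m\sigma^2\right)<2\exp\left(-\frac{\epsilon^2mp(1-p)}{20}\right).
\label{eq:tailF}
\end{equation}

\begin{theorem}
\label{thm:F}
Let $\bv_1,\dots,\bv_n\in\RR^d$ be distinct, and suppose that
\[
1\le c<d,\qquad 0<\epsilon\le4,\qquad m\ge\frac{40\log n}{\epsilon^2p(1-p)}.
\]
Then for some $W_F\in\{0,1\}^{m\times d}$ with exactly $c$ ones in each row, the vectors $\bv_i':=\sqrt{\frac{d(d-1)}{mc(d-c)}}\,(W_F-cqE)\bv_i$ satisfy \eqref{eq:JL}.
\end{theorem}

\begin{proof}
The scaling factor is $1/\sqrt{mM_1}$, and \eqref{eq:tailF} gives $P(\epsilon)<2/n^2$ for every unit vector. Conclude as in Theorem~\ref{thm:B}.
\end{proof}

Theorem~6 of \cite{lz} has the same conclusion under the hypotheses $5\le c\le\frac d2$, $0<\epsilon\le\frac{20}{c}$ and $m\ge\frac{40\log n}{\epsilon^2p(1-p)^2}$. These imply ours, since $\frac{20}{c}\le4$ and $(1-p)^2\le1-p$. Both theorems of \cite{lz} are thus proved.

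\subsection{Comparison of bounds}

The remarks in this subsection are not needed for the proofs above.

\paragraph{Tails and moments.}
The bounds \eqref{eq:tailB} and \eqref{eq:tailF} concern the same random matrices as \cite{lz} and imply the probability estimates (6) and (7) there. The case $k=1$ of Lemma~\ref{lem:F} gives $\ex(\eta^4)\le3\sigma^2\le3p$, whereas the expansion in \cite[Appendix~B.2]{lz} ends with $5p$. That expansion also yields an exact variance formula, which the theorems do not need and which we do not recover.

\paragraph{Range of the distortion.}
The restriction $\epsilon\le\frac{20}{c}$ has disappeared from Theorem~\ref{thm:F}, and $\epsilon\le\frac8{dp}$ can be dropped in the same way. In the Bernoulli model let $0<\epsilon\le\frac32$ and take $t=\frac{\epsilon}{3(1-p)}$. Then \eqref{eq:recB} gives $tM_{k+1}\le\frac{2k+1}{4}M_k$ and $tM_2\le\frac12\epsilon M_1$, so Lemma~\ref{lem:tail} yields $P(\epsilon)\le2\exp(-\epsilon^2mp/6)$. Hence the conclusion of Theorem~\ref{thm:B} also holds whenever
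\[
0<p\le\frac12,\qquad 0<\epsilon\le\frac32,\qquad m\ge\frac{12\log n}{\epsilon^2p}.
\]
Up to the constant, this Bernoulli bound can also be derived from \cite{jlpy}.

The wider ranges matter. The original hypotheses force $m\ge\frac18d^2\log n$ in the Bernoulli model and $m\ge\frac1{10}cd\log n\ge\frac12d\log n$ in the fixed-sparsity model. Both exceed $d$ once $n\ge8$ and $d\ge4$. In the new ranges the conditions on $\epsilon$ and $m$ do not involve $d$ when $p$ is fixed. For example, with $d=10^6$, $n=10^4$, $p=0.1$ and $\epsilon=0.5$, it suffices to use $4{,}421$ Bernoulli rows or $16{,}374$ fixed-sparsity rows.

\section{Conclusion}
\label{sec:conc}

We have proved the two embedding theorems of Li and Zhang by one argument. An exchangeable pair bounds the ratios of consecutive even moments, and these ratios bound the exponential series. This replaces the two fourth-moment expansions and the two tail inequalities of the original proof. It also shows that both models reduce the dimension at constant distortion, with $O(p^{-1}\epsilon^{-2}\log n)$ rows for $p\le\frac12$ and $\epsilon\le1$.

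\end{document}
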